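# THE EXACT ALMOST SURE UNIFORM DEVIATION OF WAVELET ESTIMATORS OF DENSITY DERIVATIVES UNDER POLYNOMIAL ρ- AND β-MIXING, WITH NO CONDITION ON JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear estimator, based on a compactly supported scaling function, of a partial derivative of a bounded density on $R^d$. The observations are stationary, and their $\rho$- and $\beta$-mixing coefficients decay at some polynomial rate. No condition is imposed on joint densities. We find the leading term of the uniform deviation, almost surely and simultaneously for the resolution levels $l$ with $l/\log\log n\to\infty$ and $2^{ld}\le n^{1-\varepsilon}$. It is given by the decreasing rearrangement of the local long-run variances. For regular sequences of levels with $2^{l}$ of polynomial size, and for regular boundaries, we give necessary and sufficient series tests for the upper and lower classes. If the derivative lies in a Besov space $B^s_{pq}$ with $p,q<\infty$ and $s>d/p$, and the scaling function is smooth enough, the same results hold for the actual error at the level that balances the usual bias and deviation bounds. One-dependent examples show that, in this generality, neither a law of the logarithm nor a limit distribution need exist.

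**Keywords and phrases:** estimation of partial derivatives, multivariate density, wavelet, mixing process, long-run variance, upper and lower classes.

## 1. Introduction

Linear wavelet density estimators go back to Doukhan and León (1990) and Kerkyacharian and Picard (1992). Prakasa Rao (2000) obtained almost sure uniform rates for the estimator of a partial derivative $D^\gamma f$ from independent observations. For dependent observations, let $\mathcal F_a^b$ be the $\sigma$-algebra generated by $X_i$, $a\le i\le b$. We use three classical coefficients.

1. Absolute regularity, or $\beta$-mixing:
$$\beta(t)=\sup_m E\sup_{B\in\mathcal F_{m+t}^\infty}|P(B\mid\mathcal F_1^m)-P(B)|.$$

2. Uniform mixing, or $\phi$-mixing:
$$\phi(t)=\sup_m\sup\{|P(B\mid A)-P(B)|:\ A\in\mathcal F_1^m,\ P(A)>0,\ B\in\mathcal F_{m+t}^\infty\}.$$

3. Maximal correlation, or $\rho$-mixing:
$$\rho(t)=\sup_m\sup\{|\mathrm{corr}(X,Y)|:\ X\in L^2(\mathcal F_1^m),\ Y\in L^2(\mathcal F_{m+t}^\infty)\}.$$

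Our starting point is Theorem 5.1 of Hosseinioun, Doosti and Niroumand (2011). It assumes that $\sum\phi^{1/2}(t)<\infty$, that $t\phi(t)$ is bounded, and that the level $l\to\infty$ satisfies $2^{l(d+1+|\gamma|)}\log n/n\to0$. It bounds the deviation of the estimator from its mean, on compact sets, by
$$O\big((2^{l(d+2|\gamma|)}\log n/n)^{1/2}\big)\quad a.s., \tag{1.1}$$
and adds the bias term $O(2^{-l(s-d/p)})$ when $D^\gamma f\in B^s_{pq}$. Upper bounds of this kind for other weakly dependent sequences are due to Masry (1997) and, for derivatives, to Allaoui, Bouzebda, Chesneau and Liu (2021).

More is known for independent observations and $\gamma=0$. Giné and Nickl (2009) and Varron (2008) proved laws of the logarithm with exact constants. Gumbel limits for particular families of wavelets were established by Giné and Nickl (2010) and Bull (2013). Liu and Wu (2010) proved a Gumbel limit for kernel estimators from time series, under conditions on conditional densities which make the answer the same as under independence.

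Mixing alone does not make the answer the same, because covariances can contribute to the leading term and distant points can be strongly correlated. To our knowledge, only bounds on the order of the uniform deviation have been available in this situation. We determine its behaviour for stationary sequences with a bounded density and with $\rho(t)+\beta(t)=O(t^{-\delta})$ for some $\delta>0$.

Theorem 4.1 replaces (1.1) by a two-sided expansion with an explicit deterministic term. It holds on any set whose interior has positive probability, including $R^d$, and for all levels with $2^{ld}\le n^{1-\varepsilon}$ at once. Theorem 4.2 decides which regular boundaries are crossed infinitely often, from above or from below, along regular sequences of levels with $n^\varepsilon\le2^{ld}\le n^{1-\varepsilon}$. Theorem 4.3 shows that, for $p,q<\infty$, the bias term can be deleted when its bound is of no larger order than (1.1). Examples 4.1 and 4.2 show that the constants and limit laws of the independent case can fail under our assumptions.

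Several tools are borrowed. The Gaussian comparison is Lindeberg's method for a smoothed maximum, as in Chernozhukov, Chetverikov and Kato (2013). The expression in Definition 3.1 is known to give the order of the expected maximum of independent normal variables; see van Handel (2017). We also use Nazarov's (2003) argument for Gaussian surface area, the decomposition of Lyons and Zheng (1988), and the semigroup approach to the decorrelation of Gaussian maxima described by Chatterjee (2014).

## 2. Discussion of the Assumptions

We use the following conditions.

$C_1$: The sequence $(X_i)_{i\ge1}$ in $R^d$ is strictly stationary, $X_1$ has a bounded density $f$, and $\rho(t)+\beta(t)=O(t^{-\delta})$ for some $\delta>0$.

$C_2$: The interior $D^\circ$ of the Borel set $D\subset R^d$ satisfies $P(X_1\in D^\circ)>0$.

$C_3$: For some $\varepsilon>0$, the integers $l_n$ satisfy $n^\varepsilon\le2^{l_nd}\le n^{1-\varepsilon}$ for large $n$. Call a maximal interval $\{a,\dots,b-1\}$ on which $l_n$ is constant a *stretch*. All but finitely many stretches satisfy $b-a\ge a/\log a$.

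$C_4$: For some $K_0$ and all large $n$ with $l_{n+1}=l_n$, the real numbers $u_n$ satisfy
$$|u_{n+1}-u_n|\le K_0\big(|u_n|+\sqrt{\log n}\big)/n .$$

We have $\beta\le\phi$ and $\rho\le2\phi^{1/2}$; see Doukhan (1994). Hence any polynomial decay of $\phi$ gives the mixing part of $C_1$. In particular the mixing assumptions behind (1.1) give it. The restriction on $l$ in (1.1) implies $2^{ld}\le n^{d/(d+1)}$ for large $n$, so those levels are covered by Theorem 4.1. We do not treat levels with $2^{ld}=n^{1-o(1)}$, some of which are covered by the laws of the logarithm for independent data.

Condition $C_3$ holds for $l_n=\lfloor a\log_2n\rfloor$ and for $l_n=\lfloor a\log_2(n/\log n)\rfloor$ when $0<a<1/d$. Condition $C_4$ requires no monotonicity and allows any jump when the level changes. Some such condition is needed for a series test, since changing $u_n$ only at powers of two does not affect the convergence of our series.

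## 3. Preliminaries

Let $\varphi$ be the real orthonormal scaling function of a multiresolution analysis of $L^2(R^d)$, and let $\gamma$ be a multi-index. Throughout, $\varphi$ is bounded and compactly supported, and $\varphi\in C^{|\gamma|}$ if $\gamma\ne0$. Put
$$g=(-1)^{|\gamma|}D^\gamma\varphi,\qquad K(x,y)=\sum_{j\in Z^d}\varphi(x-j)g(y-j),\qquad \kappa^2=\sup_x\int K^2(x,y)\,dy .$$
Then $0<\kappa<\infty$, because $\int K(x,y)\varphi(x)dx=g(y)$ and $g\neq0$. The estimator of $D^\gamma f$ at level $l\ge0$ is
$$\hat f_{n,l}(x)=\frac{2^{l(d+|\gamma|)}}{n}\sum_{i=1}^nK(2^lx,2^lX_i).$$
Write $S_n(h)=\sum_{i\le n}(h(X_i)-Eh(X_i))$, $\nu_n=n^{-1/2}S_n$, and
$$g_{l,j}(y)=2^{ld/2}g(2^ly-j),\qquad h_{l,x}=\sum_j\varphi(2^lx-j)g_{l,j}.$$
The normalized uniform deviation is
$$\Delta_{n,l}=\Big(\frac n{2^{l(d+2|\gamma|)}}\Big)^{1/2}\sup_{x\in D}|\hat f_{n,l}(x)-E\hat f_{n,l}(x)|=\sup_{x\in D}|\nu_n(h_{l,x})| . \tag{3.1}$$
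We abbreviate $\Delta_{n,l_n}$ to $\Delta_n$.

Conditions $C_1$ and $C_2$ are assumed in this section. The letters $c,C$ denote positive constants which may change from line to line, and $\|h\|_Q$ is the $L^Q$ norm of $h(X_1)$. Put $v_{l,j}=\|g_{l,j}\|_2^2$. The supports of the $g_{l,j}$ have bounded overlap and $f$ is bounded, so
$$g_{l,j}^2\le C2^{ld},\qquad v_{l,j}\le C,\qquad\sum_jv_{l,j}\le C2^{ld},\qquad\Big\|\sum_jc_jg_{l,j}\Big\|_2^2\le C\sum_jc_j^2. \tag{3.2}$$
Let $I_{l,k}=2^{-l}(k+[0,1)^d)$ and $H_{l,k}=\{\pm h_{l,x}:x\in D\cap I_{l,k}\}$. There is a fixed finite set $\mathcal N\subset Z^d$ such that each member of $H_{l,k}$ is a combination of the $g_{l,j}$, $j\in k+\mathcal N$, with bounded coefficients.

**Lemma 3.1.** (Shao (1995), Theorem 1.1) *If $Q\ge2$ and $\sum_i\rho^{2/Q}(2^i)<\infty$, then*
$$E\max_{i\le t}|S_i(h)|^Q\le C\big(t^{Q/2}\|h\|_2^Q+t\|h\|_Q^Q\big),$$
*where $C$ depends only on $Q$ and $\rho(\cdot)$.*

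Under $C_1$ this applies for every $Q$. Let $\Gamma_n(h,h')=\mathrm{Cov}(\nu_n(h),\nu_n(h'))$.

**Lemma 3.2.** *The limit $\Gamma=\lim\Gamma_n$ exists. With $\eta=\min(1/4,\delta/2)$,*
$$|\Gamma(h,h')|\le C\|h\|_2\|h'\|_2,\qquad|\Gamma_n(h,h')-\Gamma(h,h')|\le Cn^{-\eta}\|h\|_2\|h'\|_2. \tag{3.3}$$
*Moreover, for all $l$ and $k$,*
$$\sum_{k'}\sup\{\Gamma(h,h')^2:\ h\in H_{l,k},\ h'\in H_{l,k'}\}\le C. \tag{3.4}$$

*Proof.* Let $\|h\|_2=1$ and $V(n)=ES_n(h)^2$, so that $V(n)\le Cn$. Separate the first $\lceil\sqrt{a+b}\rceil$ terms of $S_{a+b}-S_a$ from the rest. The Cauchy–Schwarz inequality for these terms and the definition of $\rho$ for the rest give
$$|V(a+b)-V(a)-V(b)|\le C(a+b)^{1-\eta}.$$
Hence $\bar V(n)=\lim_i2^{-i}V(2^in)$ exists, is additive in $n$, and is within $Cn^{1-\eta}$ of $V(n)$. Thus $\bar V(n)=n\bar V(1)$, and (3.3) follows by polarization.

By (3.2), (3.3) and duality in $\ell^2$, we have $\sum_{j'}\Gamma(g_{l,j},g_{l,j'})^2\le C$. This implies (3.4). ∎

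Inequality (3.4) will take the place of a condition on joint densities. It permits strong correlation between distant cubes, but each cube is strongly correlated with only boundedly many others.

**Definition 3.1.** Let $\sigma_l^2(x)=\Gamma(h_{l,x},h_{l,x})$. For each cube $I_{l,k}$ that meets $D$, take the supremum of $\sigma_l$ over $D\cap I_{l,k}$. Arrange the positive values as $\sigma_{l,1}\ge\sigma_{l,2}\ge\cdots$, appending zeros if there are finitely many. Define
$$A_l=\max_{i\ge1}\ \sigma_{l,i}\sqrt{2\log i}. \tag{3.5}$$

By (3.2) and (3.3), the squared suprema are bounded and have sum at most $C2^{ld}$. So the rearrangement and the maximum exist, and for a constant $\sigma_+$,
$$\sigma_{l,i}^2\le\sigma_+^2\min(1,2^{ld}/i). \tag{3.6}$$

**Lemma 3.3.** *We have $A_l\le C\sqrt{l+1}$ and*
$$\liminf_{l\to\infty}\frac{A_l^2}{2ld\log2}\ge\kappa^2\operatorname*{ess\,sup}_{D^\circ}f>0. \tag{3.7}$$

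*Proof.* The upper bound follows from (3.6). Fix an open cube $O\subset D$ and $x_0\in[0,1)^d$, and put $\kappa_0^2=\int K^2(x_0,y)dy$. For the $(1+o(1))|O|2^{ld}$ indices $k$ with $I_{l,k}\subset O$, let
$$e_k(y)=2^{ld/2}K(x_0,2^ly-k),$$
which belongs to $H_{l,k}$.

The function $2^{-ld}\sum_ke_k^2(y)$ is bounded. Outside a shrinking neighbourhood of $\partial O$, it equals $1_O(y)$ times a fixed periodic function of $2^ly$ with mean $\kappa_0^2$. Its integral against $f$ therefore tends to $\kappa_0^2P(X_1\in O)$. Also $|Ee_k(X_1)|\le C2^{-ld/2}$.

For fixed $t\geq1$, the variable $2^{-ld}\sum_ke_k(X_1)e_k(X_{1+t})$ is bounded. It is nonnegative if $X_1=X_{1+t}$, and it vanishes for large $l$ otherwise. By Fatou's lemma, for each fixed $n$ the average of $\Gamma_n(e_k,e_k)$ over $k$ has lower limit at least $\kappa_0^2P(X_1\in O)/|O|$. By (3.3) the same holds for $\Gamma$.

The numbers $\Gamma(e_k,e_k)$ are bounded, so any smaller constant is exceeded by at least $c2^{ld}$ of them. Take $i=\lfloor c2^{ld}\rfloor$ in (3.5). Then optimize over $x_0$ and $O$, using Lebesgue's differentiation theorem. ∎

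We next compare $\Delta_{n,l}$ with a Gaussian maximum over long ranges of $n$. Fix $\varepsilon\in(0,1)$ and choose $\omega>0$ with
$$14\omega\le\varepsilon,\qquad5\omega<\delta(1-12\omega),\qquad\omega<\eta(1-4\omega).$$
Let $L=(1+\omega)^m$, where $m$ is a large integer, and put
$$W=\{n:\tfrac12e^L\le n\le2e^{(1+\omega)L}\},\qquad W^\circ=\{n:e^L\le n<e^{(1+\omega)L}\},$$
$$B=\lfloor e^{(1-4\omega)L}\rfloor,\qquad G=\lfloor e^{(1-12\omega)L}\rfloor,\qquad\theta=L^{-10}.$$
Each large integer lies in exactly one $W^\circ$ and in at most two windows $W$. Note that $\sum_m1/L<\infty$. A level is *admissible* if $2^{ld}\le G$. This includes all levels with $2^{ld}\le n^{1-\varepsilon}$ for some $n\in W$.

A quantity, or the probability of an event, is *negligible* if it is $O(L^{-a})$ for every $a$. Two random vectors $V,V'$ are *$x$-close* if
$$P(V\in\mathcal A)\le P(V'\in\mathcal A^x)+\text{negligible}$$
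uniformly over Borel sets $\mathcal A$, and the same holds with $V,V'$ interchanged. Here $\mathcal A^x$ is the $x$-neighbourhood in the maximum norm.

Let $Y_t(h)$ be a centred Gaussian process, linear in $h$ and continuous in $t$, with covariance $\min(t,t')\Gamma(h,h')$. Put $U_t=e^{-t/2}Y_{e^t}$ and $\nu_n'=U_{\log n}$. Thus $U$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-t'|/2}\Gamma$.

For a linear functional $S$, write $\|S\|=\sup|S(g_{l,j})|$, the supremum being over admissible $l$ and all $j$. Take $Q=100/\omega$. Lemma 3.1 and (3.2) give, for admissible $l$,
$$E\max_{i\le t}|S_i(g_{l,j})|^Q\le Ctv_{l,j}(tv_{l,j}+G)^{Q/2-1}.$$
We sum this inequality, using $\sum_{l,j}v_{l,j}\le Ce^L$, and obtain
$$\big(E\max_{i\le t}\|S_i\|^Q\big)^{1/Q}\le Ce^{\omega L/100}\sqrt t\qquad(t\ge G), \tag{3.8}$$
$$E\max_{n\in W}\ \sup_{v_{l,j}\le e^{-L}}|\nu_n(g_{l,j})|^Q\le Ce^{3L-6\omega QL}. \tag{3.9}$$
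By Doob's inequality, both bounds also hold for $Y$ and $\nu'$. At most $Ce^{2L}$ pairs $(l,j)$ with $l$ admissible have $v_{l,j}>e^{-L}$.

**Lemma 3.4.** *Fix $a>0$. Let $V$ have at most $L^a$ coordinates. Suppose each is the maximum of at most $e^{aL}$ variables of the form $\nu_n(h)$ or $\nu_n(h)-\nu_{n'}(h)$, where $n,n'\in W$, and $h\in H_{l,k}$ or $h=\pm g_{l,j}$ with $l$ admissible. Define $V'$ in the same way from $\nu'$. Then $V$ and $V'$ are $L^{-a}$-close.*

*Proof.* Let $\xi_i=S_{iB-G}-S_{(i-1)B}$ and $T_n=n^{-1/2}\sum_{i\le n/B}\xi_i$. At most $Ce^{5\omega L}$ blocks are involved. Apply (3.8) to the gaps and to the last incomplete block. The $L^Q$ norm of $\max_{n\in W}\|\nu_n-T_n\|$ is then at most
$$Ce^{-L/2+\omega L/100}\big(e^{5\omega L}\sqrt G+e^{5\omega L/Q}\sqrt B\big)\le Ce^{-\omega L/2}.$$
So we may replace $\nu_n$ by $T_n$, and likewise in the Gaussian model. By the coupling lemma of Berbee (1979), the blocks agree with independent copies outside an event of probability at most $Ce^{5\omega L}\beta(G)$, which is negligible. We therefore take them to be independent.

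Replace each maximum of variables $z_j$ by $\mu^{-1}\log\sum_je^{\mu z_j}$. If $\mu$ is a large enough power of $L$, the error is at most $L^{-a}/10$. For this function, the sums of the absolute partial derivatives of orders $1,2,3$ are at most $1,2\mu,6\mu^2$.

Given $\mathcal A$, convolve the indicator of its $L^{-a}/2$-neighbourhood with a smooth product kernel. This gives $\chi$ with values in $[0,1]$ which equals one on the $L^{-a}/3$-neighbourhood and zero outside the $2L^{-a}/3$-neighbourhood. Its partial derivatives up to order three are $O(L^{3a})$. For the composition of $\chi$ with the smoothed maxima, the sums of the absolute second and third partial derivatives are thus at most $L^C$.

Now replace the blocks one at a time by the corresponding increments of $Y$, and use Taylor's formula. The first-order terms vanish. By (3.3), the second-order terms contribute at most
$$L^Ce^{5\omega L}e^{-L}B^{1-\eta}\le L^Ce^{\omega L}B^{-\eta}.$$
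By (3.8), the remainders contribute at most
$$L^Ce^{5\omega L}\big(e^{-L/2+\omega L/100}\sqrt B\big)^3\le L^Ce^{-\omega L/2}.$$
Both are negligible. ∎

Call $I_{l,k}$ *heavy* if $v_{l,j}>e^{-L}$ for some $j\in k+\mathcal N$. For each heavy cube choose a symmetric set $J_{l,k}\subset H_{l,k}$ of at most $L^C$ elements, whose coefficient vectors form an $L^{-12}$-net for those of $H_{l,k}$. Let $J_l$ be the disjoint union of these sets. With the convention $\max\emptyset=0$, put
$$M_l(t)=\max_{h\in J_l}U_t(h),\qquad\tilde\Delta_l=\sup_{x\in D}|U_0(h_{l,x})| .$$
Choose a grid of at most $L^{27}$ integers in $W$ such that each $n\in W$ has a grid point $n^*$ with $|\log(n/n^*)|\le L^{-25}$.

**Lemma 3.5.** *The vectors $(\Delta_{n,l})$ and $(M_l(\log n))$, indexed by $n\in W$ and admissible $l$, are $\theta$-close. Outside a negligible event, $|M_l(\log n)-M_l(\log n^*)|\le\theta$ and $|\tilde\Delta_l-M_l(0)|\le\theta$ for all these $n,l$.*

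*Proof.* We claim that, outside a negligible event,
$$\max_{n\in W}\|\nu_n\|\le C\sqrt L,\qquad\max_{n\in W}\|\nu_n-\nu_{n^*}\|\le CL^{-12}, \tag{3.10}$$
and that the same holds for $\nu'$. The indices with $v_{l,j}\le e^{-L}$ are covered by (3.9). For the other indices, the Gaussian tail bound and a union bound give the claim for $\nu'$, and Lemma 3.4 transfers it to $\nu$.

By (3.9) and (3.10), $\Delta_{n,l}$ is within $CL^{-11}$ of $\max_{h\in J_l}\nu_{n^*}(h)$ outside a negligible event. The same argument applies to the Gaussian process and gives the last two assertions. The first follows from Lemma 3.4, applied to the maxima at the grid points. ∎

**Lemma 3.6.** *For each $a>0$ there is $C(a)$ such that, for large $L$ and all admissible $l$,*
$$P\Big(|M_l(0)-A_l|>\frac{C(a)\log L}{\sqrt{l+\log L}}\Big)\le L^{-a}.$$

*Proof.* If $h$ belongs to the cube of rank $i$ in Definition 3.1 and $x>0$, then
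$$P(U_0(h)>A_l+x)\le i^{-1}\exp\{-(2A_lx+x^2)/(2\sigma_+^2)\}.$$
There are at most $Ce^{2L}$ heavy cubes, so the sum of $i^{-1}$ over $J_l$ is at most $L^C$. This proves the upper estimate: use the term $x^2$ if $l\le\log L$, and the term $A_lx\ge c\sqrt l\,x$ otherwise.

For the lower estimate, let $C'$ be a large constant. If $l\le C'\log L$, it is enough that $M_l\ge0$ and $A_l\le C\sqrt{l+1}$. Otherwise let $i$ attain the maximum in (3.5). From (3.6) and $A_l\ge c\sqrt l$ we get $\log i\asymp l$ and $\sigma_{l,i}\ge c$. So each of the first $i$ cubes is heavy and has an element of $J_l$ with standard deviation at least $\sigma_{l,i}-CL^{-12}$.

By (3.4), each of these $i$ variables has correlation above $1/L$ with at most $CL^2$ of the others. We can therefore select $i'\ge ci/L^2$ of them with all pairwise correlations at most $1/L$. By Slepian's inequality, the maximum of their standardized versions is stochastically larger than
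$$(1-1/L)^{1/2}\max_{1\le j\le i'}N_j+L^{-1/2}N_0,$$
where the $N_j$ are independent standard normal variables. Put $z=(2\log i-10\log L)^{1/2}$. Then $i'P(N_1>z)\ge L$. Outside a negligible event we thus have $\max_j N_j>z$ and $N_0>-\log L$. Since $l\le CL$, it follows that $M_l(0)\ge A_l-C\log L/\sqrt l$ outside a negligible event. ∎

For the rest of this section assume $C_3$, and consider only the levels $l=l_n$, $n\in W$. Then $l\asymp L$, so there are constants $0<a_1<1<a_2$ with $2a_1\sqrt L\le A_l\le a_2\sqrt L/2$. By Lemmas 3.5 and 3.6, outside a negligible event,
$$a_1\sqrt L+1<\Delta_n,\ M_{l_n}(\log n)<a_2\sqrt L-1\qquad\text{for all }n\in W. \tag{3.11}$$
Delete from $J_l$ all $h$ with $\Gamma(h,h)<\sigma_-^2$, where $\sigma_-=a_1/4$. There are at most $e^{5L}$ pairs $(n,h)$, and a deleted variable exceeds $a_1\sqrt L$ with probability at most $e^{-8L}$. So the deletion changes the $M_{l_n}(\log n)$ only on a negligible event. We keep the same notation.

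Fix $l$, and write $Z_h=U_0(h)$, $M=M_l$, and
$$F(u)=F_l(u)=P(M(0)\le u),\qquad\Lambda=-\log F,$$
$$\pi_k(u)=P\big(\max_{h\in J_{l,k}}Z_h>u\big),\qquad\lambda=\sum_k\pi_k .$$
In the next three lemmas, $u/\sqrt L$ ranges over an arbitrary fixed compact subset of $(0,\infty)$, on which the constants may depend. In particular $\pi_k(u)\le e^{-cL}$.

**Lemma 3.7.** *Suppose that $\lambda(u)\le L$. Then*
$$|P(M(0)\le u,\ M(1)\le u)-F(u)^2|\le Ce^{-cL}. \tag{3.12}$$
*If all correlations between distinct cubes of a family $\mathcal K$ are at most $2/3$ in absolute value, then*
$$\Big|P\big(Z_h\le u\text{ for all }h\in J_{l,k},\ k\in\mathcal K\big)-\prod_{k\in\mathcal K}(1-\pi_k(u))\Big|\le Ce^{-cL}. \tag{3.13}$$

*Proof.* We use the following case of the normal comparison inequality (Li and Shao (2002), Theorem 2.1). Suppose jointly normal standard variables $N_i$ with correlations $r_{ij}$ are split into groups. Making the groups independent changes $P(N_i\le z_i\text{ for all }i)$ by at most
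$$\sum|r_{ij}|\exp\Big\{-\frac{z_i^2+z_j^2}{2(1+|r_{ij}|)}\Big\},$$
the sum being over pairs from different groups.

Put $e_h=\exp\{-u^2/(2\Gamma(h,h))\}$. Since $e^{-1/2}<2/3$, both assertions reduce to bounding
$$\sum_{h,h'}r_{hh'}(e_he_{h'})^{1/(1+r_{hh'})},\qquad\text{where }0\le r_{hh'}\le\min\{2/3,|\mathrm{corr}(Z_h,Z_{h'})|\}.$$
We have $e^{-CL}\le e_h\le e^{-c_1L}$ for some $c_1>0$, and $\sum_he_h\le L^C\lambda(u)\le L^{C+1}$.

A term with $r_{hh'}\le e^{-c_1L/20}$ is at most $2r_{hh'}e_he_{h'}$. These terms sum to at most $L^Ce^{-c_1L/20}$. By (3.4), each $h$ occurs in at most $L^Ce^{c_1L/10}$ other terms. Each of those is at most
$$(e_he_{h'})^{3/5}\le(e_h+e_{h'})e^{-c_1L/5},$$
so they sum to at most $L^Ce^{-c_1L/10}$. ∎

**Lemma 3.8.** (a) *For $0\le x\le1$,*
$$\frac{1-F(u+x)}{1-F(u)}\ge e^{-C\sqrt Lx},\qquad e^{-C\sqrt Lx}\le\frac{\lambda(u+x)}{\lambda(u)}\le e^{-c\sqrt Lx}.$$

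(b) *We have $e^{-2\lambda(u)}\le F(u)\le e^{-c\lambda(u)}+Ce^{-cL}$.*

(c) *The function $\Lambda$ is convex. If $F(u)\ge L^{-10}$, its one-sided derivatives satisfy $-\Lambda'(u)\le C\sqrt L(1+\Lambda(u))$. If also $\Lambda(u)\ge1$, then $-\Lambda'(u)\ge c\sqrt L\Lambda(u)$.*

*Proof.* (a) Let $\Phi$ be the normal distribution function and $\bar\Phi=1-\Phi$. The lower bounds follow from Nazarov's (2003) argument. Write any subfamily of the $Z_h$ as $\langle z_h,N\rangle$, with $N$ a standard normal vector, and remove repeated $z_h$. Let $\pi(u)$ be the probability that $N$ lies outside the polyhedron $\{y:\langle z_h,y\rangle\le u\text{ for all }h\}$. Then $-\pi'(u)=\sum_hs_h/|z_h|$, where $s_h$ is the Gaussian surface measure of the facet with normal $z_h$.

The outward half-cylinders over the facets lie outside the polyhedron and are disjoint. With $t_h=u/|z_h|$, they have measures $s_h\bar\Phi(t_h)/\Phi'(t_h)\ge s_h/(1+t_h)$. As $|z_h|\ge\sigma_-$, we get $-\pi'\le C\sqrt L\,\pi$. Apply this to $1-F$ and to each $\pi_k$.

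For the upper bound write $\pi_k(u)=\bar\Phi(z)$, so that $z\ge c\sqrt L$. The Gaussian isoperimetric inequality gives
$$\pi_k(u+x)\le\bar\Phi(z+x/\sigma_+)\le\pi_k(u)e^{-zx/\sigma_+}.$$

(b) By Royen (2014), the centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Hence $F\ge\prod_k(1-\pi_k)\ge e^{-2\lambda}$.

Join two cubes if some correlation between them exceeds $2/3$ in absolute value. By (3.4) this graph has bounded degree, so it has a proper colouring with boundedly many colours. One colour carries a fixed proportion of $\lambda(u)$. If $\lambda(u)\le L$, the upper bound follows from (3.13) for that colour. If $\lambda(u)>L$, choose $u'>u$ with $\lambda(u')=L$. A union bound shows that $u'\le C\sqrt L$, and $F(u)\le F(u')\le Ce^{-cL}$.

(c) Marginals of log-concave functions are log-concave (Prékopa (1973)), so $\Lambda$ is convex. By (b), $\Lambda\le2\lambda$, and $\lambda(u)\le C(1+\Lambda(u))$ when $F(u)\ge L^{-10}$. Convexity and (a) give
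$$-\Lambda'(u)\le\sqrt L\,\Lambda(u-L^{-1/2})\le C\sqrt L\,\lambda(u)\le C\sqrt L(1+\Lambda(u)).$$
If $\Lambda(u)\ge1$ and $C'$ is a large constant, then
$$\Lambda(u+C'L^{-1/2})\le2e^{-cC'}\lambda(u)\le\Lambda(u)/2.$$
Convexity now gives the lower bound. ∎

Let $R(t)$ be the covariance of the indicators of $\{M(0)\le u\}$ and $\{M(t)\le u\}$. The next lemma shows that an unusually small maximum decorrelates faster than an unusually large one.

**Lemma 3.9.** *For all $t\ge0$,*
$$R(t)\le(1-F(u))e^{-cLt}+L^{-10}, \tag{3.14}$$
$$R(t)\le CF(u)\exp\{-c\Lambda(u)\min(1,\sqrt{Lt})-cLt\}+L^{-10}. \tag{3.15}$$

*Proof.* The Hermite expansion gives $R(t)=\sum_{i\ge1}c_i^2e^{-it/2}$. Thus $R$ is nonincreasing and log-convex. We may assume $R(0)=F(u)(1-F(u))>L^{-10}$. Then $\lambda(u)\le L$ by Lemma 3.8(b), and (3.12) gives $R(1)\le R(0)e^{-cL}$. Therefore $R(t)\le L^{-10}$ for $t\ge1$, and
$$R(t)\le F(u)(1-F(u))e^{-cLt}\qquad(0\le t\le1).$$
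This proves (3.14). By taking a geometric mean, (3.15) will follow from
$$P(M(0)\le u,\ M(t)\le u)\le CF(u)\exp\{-c\Lambda(u)\min(1,\sqrt{Lt})\}. \tag{3.16}$$
The left side is nonincreasing in $t$. So it suffices to treat $\Lambda(u)\ge2$ and $t\le c_2/L$, with $c_2$ a small constant.

Put $a^2=(1+e^{-t/2})/2$ and $b^2=(1-e^{-t/2})/2$, with $a,b\geq0$, and let $v=u/a$. The pair $(U_0,U_t)$ has the law of $(aZ+bZ',aZ-bZ')$, where $Z'$ is an independent copy of $Z$. The event in (3.16) becomes
$$Z_h\le v-(b/a)|Z'_h|\quad\text{for all }h\in J_l. \tag{3.17}$$
Since $0\le v-u\le Ct\sqrt L$, Lemma 3.8(c) gives $\Lambda(u)-\Lambda(v)\le CLt\Lambda(u)$. For small $c_2$ we thus have $\Lambda(v)\ge\Lambda(u)/2\ge1$.

The function $(z_h)\mapsto\log P(Z_h\le z_h\text{ for all }h)$ is nondecreasing in each coordinate, and it is concave by Prékopa's theorem. Let $(w_h)$ be a supergradient at $(v,\dots,v)$. Then $w_h\ge0$, and $w=\sum_hw_h$ is a supergradient of $-\Lambda$ at $v$. Hence $w\ge c\sqrt L\Lambda(u)$.

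Put $w^{(k)}=\sum_{h\in J_{l,k}}w_h$. Lowering the coordinates in $J_{l,k}$ by one shows that
$$F(v)-\pi_k(v-1)\le F(v)e^{-w^{(k)}}.$$
As $F(v)\ge L^{-10}$, this forces $w^{(k)}\le Ce^{-cL}$.

The variable $\sum_hw_h|Z_h'|$ has mean at least $cw$. As a function of a standard normal vector, its squared Lipschitz constant is at most
$$\max_{\pm}\mathrm{Var}\Big(\sum_h\pm w_hZ_h'\Big)\le C\sum_k(w^{(k)})^2\le Ce^{-cL}w,$$
by (3.2) and (3.3). Condition on $Z'$, use the supergradient inequality, and then use Gaussian concentration. Since $b/a\asymp\sqrt t$, the probability of (3.17) is at most
$$F(v)\,E\exp\Big\{-\frac ba\sum_hw_h|Z_h'|\Big\}\le F(v)e^{-c\sqrt t\,w}\le F(u)\exp\{(CLt-c\sqrt{Lt})\Lambda(u)\}.$$
For small $c_2$ this proves (3.16). ∎

Put $\psi(x)=x(2-\log x)^2$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$. Given $u_n\in[a_1\sqrt L/2,\,2a_2\sqrt L]$ for $n\in W$, write $F_n=F_{l_n}(u_n)$. We treat two cases together:
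$$\text{upper case:}\qquad E_n=\{M_{l_n}(\log n)>u_n\},\qquad\Sigma=\sum_{n\in W}\frac Ln(1-F_n);$$
$$\text{lower case:}\qquad E_n=\{M_{l_n}(\log n)\le u_n\},\qquad\Sigma=\sum_{n\in W}\frac Ln\psi(F_n).$$

**Lemma 3.10.** *In both cases,*
$$P\Big(\bigcup_{n\in W}E_n\Big)\ge c\min(1,\Sigma)-C/L. \tag{3.18}$$
*If $|u_{n+1}-u_n|\le C\sqrt L/n$ whenever $l_{n+1}=l_n$, then also*
$$P\Big(\bigcup_{n\in W^\circ}E_n\Big)\le C\Sigma+C/L. \tag{3.19}$$

*Proof.* We use repeatedly that $\sum_{n\in W}L/n\le CL^2$.

In the upper case put $y_n=1$. In the lower case put $y_n=(2-\log F_n)^2$, and discard the $n$ with $F_n<L^{-10}$; this changes $\Sigma$ by $O(L^{-7})$. The variable $X=\sum_n(L/n)y_n1_{E_n}$ then has mean $\Sigma$.

Let $R_n$ be the function $R$ for level $l_n$ and threshold $u_n$. All the events $E_n$ depend on one finite-dimensional Ornstein–Uhlenbeck process, whose semigroup is symmetric and positive semidefinite. With $t=|\log(n/n')|$, the Cauchy–Schwarz inequality therefore gives
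$$y_ny_{n'}\mathrm{Cov}(1_{E_n},1_{E_{n'}})\le y_ny_{n'}\sqrt{R_n(t)R_{n'}(t)}\le\tfrac12\big(y_n^2R_n(t)+y_{n'}^2R_{n'}(t)\big).$$
By the monotonicity of $R_n$ and Lemma 3.9,
$$\sum_{n'\in W}\frac L{n'}R_n(|\log(n/n')|)\le\frac Ln+CL\int_0^LR_n(t)\,dt\le\frac{CP(E_n)}{y_n}+CL^{-8}.$$
Hence $\mathrm{Var}\,X\le C\Sigma+L^{-5}$. If $\Sigma\ge1/L$, then (3.18) follows from $P(X>0)\ge(EX)^2/EX^2$. Otherwise it is trivial.

For (3.19) we need a maximal inequality. Let $\zeta_t$ be a standard stationary Ornstein–Uhlenbeck process in a Euclidean space, and let $\Psi$ be smooth with bounded derivatives. Following Lyons and Zheng (1988), apply Itô's formula forwards and backwards on $[0,\tau]$ and subtract. This gives
$$2\big(\Psi(\zeta_t)-\Psi(\zeta_0)\big)=\mathcal M_t-(\mathcal M'_\tau-\mathcal M'_{\tau-t}),$$
where $\mathcal M,\mathcal M'$ are martingales with terminal variance $\tau E|\nabla\Psi(\zeta_0)|^2$. By Doob's inequality,
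$$E\sup_{t\le\tau}\Psi(\zeta_t)^2\le C\big(E\Psi(\zeta_0)^2+\tau E|\nabla\Psi(\zeta_0)|^2\big)$$
with an absolute constant. Mollification extends this to bounded Lipschitz $\Psi$.

Now $M(t)$ is a $\sigma_+$-Lipschitz function of such a process. Compose it with a piecewise linear function that passes between $0$ and $1$ on an interval of length $\sqrt\tau$. We obtain
$$P\big(\sup_{t\le\tau}M(t)\ge u\big)\le C(1-F(u-\sqrt\tau)),\qquad P\big(\inf_{t\le\tau}M(t)\le u\big)\le CF(u+\sqrt\tau). \tag{3.20}$$

Consider a stretch that meets $W^\circ$. By $C_3$, its intersection with $W$ can be cut into intervals on each of which $\sum1/n\asymp1/L$. On such a piece, $u_n$ varies by $O(L^{-1/2})$. In the upper case, (3.20) and Lemma 3.8(a) bound the probability of the union over the piece by
$$C\min_n(1-F_n)\le C\sum_n(L/n)(1-F_n).$$
Summing over the pieces gives (3.19).

In the lower case let $\tilde F=\max(F,L^{-10})$. By Lemma 3.8(c), $\log(2-\log\tilde F)$ is $C\sqrt L$-Lipschitz. So for $u$ within $O(L^{-1/2})$ of the thresholds of a piece, $2-\log\tilde F(u)$ is comparable to a single number $\Lambda_0\in[2,\,2+10\log L]$. On that range, $\log\tilde F$ is $C\sqrt L\Lambda_0$-Lipschitz.

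Cut the piece further into intervals with $\sum1/n\asymp\tau=1/(L\Lambda_0^2)$. On each of them $u_n$ varies by at most $C\sqrt L\tau\le C\sqrt\tau$. By (3.20), the union over such an interval has probability at most
$$C\tilde F\big(\max_nu_n+C\sqrt\tau\big)\le C\min_n\tilde F(u_n)\le C\sum_n\frac Ln\psi(\tilde F(u_n)).$$
Since $\psi(\tilde F)\le\psi(F)+L^{-9}$, summation proves (3.19). ∎

It remains to deal with the bias. Let $\Delta_n^*$ be defined as $\Delta_n$, with $D^\gamma f$ in place of $E\hat f_{n,l_n}$.

**Lemma 3.11.** *Let $\varphi\in C^r$ for an integer $r\geq|\gamma|$. Suppose that $D^\gamma f\in B^s_{pq}$, where $1\le p,q<\infty$ and $d/p<s<r$, and take its continuous version. If*
$$2^{-l_n(s-d/p)}=O\big((2^{l_n(d+2|\gamma|)}\log n/n)^{1/2}\big), \tag{3.21}$$
*then $\max_{n\in W}|\Delta_n^*-\Delta_n|\le\theta$ outside a negligible event.*

*Proof.* Let $P_l$ be the projection operator of the multiresolution analysis at level $l$. Integration by parts gives $E\hat f_{n,l}=P_lD^\gamma f$. By Meyer (1992, Chapter 2), the numbers $2^{js}\|(P_{j+1}-P_j)D^\gamma f\|_{L^p(R^d)}$ form a sequence in $\ell^q$. Hence they tend to zero.

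Expand $(P_{j+1}-P_j)D^\gamma f$ in the functions $\varphi(2^{j+1}\cdot-k)$. By Hölder's inequality and compact support, the coefficients have $\ell^p$ norm $o(2^{-j(s-d/p)})$. The same holds for the suprema of this function over the cubes of level $j+1$, and hence over the cubes of any lower level. Summing over $j\ge l$ gives
$$\Big(\sum_k\sup_{I_{l,k}}|P_lD^\gamma f-D^\gamma f|^p\Big)^{1/p}=o(2^{-l(s-d/p)}). \tag{3.22}$$
After the normalization in (3.1), the right side is $o(\sqrt L)$ by (3.21).

Call $I_{l,k}$ *exceptional* if the normalized bias on it exceeds $\theta$ for some $n\in W$ with $l_n=l$. Taking the largest such $n$ in (3.22), we see that there are at most $L^{11p}$ exceptional cubes at each level.

Use a Gaussian union bound over the grid points and the indices $j\in k+\mathcal N$ of these cubes, and then Lemma 3.4 and (3.10). Outside a negligible event, the normalized deviation on exceptional cubes is $O(\log L)$ for all $n\in W$. So both the deviation and the actual error are $o(\sqrt L)$ there. On the other cubes they differ by at most $\theta$. The assertion follows from (3.11). ∎

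## 4. Main Results

Recall that $\varphi$ is bounded and compactly supported, and of class $C^{|\gamma|}$ if $\gamma\neq0$. The quantities $\Delta_{n,l}$ and $A_l$ are defined in (3.1) and (3.5).

**Theorem 4.1.** *Assume $C_1$ and $C_2$. Then $\sup_x\mathrm{Var}\,\hat f_{n,l}(x)\le C2^{l(d+2|\gamma|)}/n$ for all $n$ and $l$. For each $\varepsilon\in(0,1)$ there is a nonrandom $C$ such that, almost surely, for all large $n$ and all $l\ge0$ with $2^{ld}\le n^{1-\varepsilon}$,*
$$|\Delta_{n,l}-A_l|\le\frac{C\log\log n}{\sqrt{l+\log\log n}}. \tag{4.1}$$
*Here $A_l\asymp\sqrt l$ as $l\to\infty$, and (3.7) holds. In particular, if $2^{l_nd}\le n^{1-\varepsilon}$ and $l_n/\log\log n\to\infty$, then*
$$\sup_{x\in D}|\hat f_{n,l_n}(x)-E\hat f_{n,l_n}(x)|\sim A_{l_n}\Big(\frac{2^{l_n(d+2|\gamma|)}}n\Big)^{1/2}\quad a.s.$$

*Proof.* The variance bound is Lemma 3.1 with $Q=2$, and the claims about $A_l$ are Lemma 3.3. Apply Lemma 3.6 with $a=30$ at all grid points and all $O(L)$ admissible levels, and then apply Lemma 3.5. The probability that (4.1) fails for some $n\in W$ and some admissible $l$ is $O(1/L)$. The Borel–Cantelli lemma completes the proof. ∎

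With $D=R^d$, (4.1) gives (1.1) on the whole space, with $l+\log\log n$ in place of $\log n$. Adding the usual bias bound gives the Besov statements of Hosseinioun, Doosti and Niroumand (2011) for stationary sequences.

**Theorem 4.2.** *Assume $C_1$–$C_4$, and let $\psi(x)=x(2-\log x)^2$. Then*
$$P(\Delta_n>u_n\ \text{i.o.})=0\text{ or }1\quad\text{according as}\quad\sum_n\frac{\log n}nP(\Delta_n>u_n)<\infty\ \text{ or }=\infty,$$
$$P(\Delta_n\le u_n\ \text{i.o.})=0\text{ or }1\quad\text{according as}\quad\sum_n\frac{\log n}n\psi\big(P(\Delta_n\le u_n)\big)<\infty\ \text{ or }=\infty.$$
*In both series, $\Delta_n$ may be replaced by the Gaussian supremum $\tilde\Delta_{l_n}$. The divergence statements do not require $C_4$.*

*Moreover, under $C_1$–$C_3$ the order of the remainder in (4.1) cannot be improved by any centring: for every real sequence $(b_n)$,*
$$\limsup_{n\to\infty}\frac{\sqrt{\log n}}{\log\log n}|\Delta_n-b_n|>0\quad a.s. \tag{4.2}$$

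*Proof.* By Lemma 3.8(a) and (3.11), shifting the argument of $F_{l_n}$ by $O(\theta)$ changes it by $O(L^{-9})$. Lemma 3.5 then shows that the distribution functions of $\Delta_n$ and $\tilde\Delta_{l_n}$ are uniformly within $O(L^{-9})$ of $F_{l_n}$.

Within a window, replace $u_n$ by the nearest point of $[a_1\sqrt L,a_2\sqrt L]$. By (3.11) this changes the events only on a negligible set. Under $C_4$, the new thresholds satisfy the hypothesis of (3.19). By concavity, $\psi$ changes by $O(L^{-8})$ when its argument changes by $O(L^{-9})$. Consequently, even after a common shift of the thresholds by $O(\theta)$, the sum $\Sigma$ of Lemma 3.10 is comparable to the part of the corresponding series over $W$, up to an error $O(L^{-6})$. This also justifies replacing $\Delta_n$ by $\tilde\Delta_{l_n}$.

If a series converges, Lemma 3.5 and (3.19) show that the probabilities of a crossing in $W^\circ$ are summable over $m$. So only finitely many crossings occur, almost surely.

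Suppose that a series diverges. Define $\Delta_n^\circ$ as $\Delta_n$, with $S_n-S_B$ in place of $S_n$. By (3.8), $\max_{n\in W}|\Delta_n^\circ-\Delta_n|\le\theta$ outside a negligible event. Let $\mathcal E_m$ be the event that, for some $n\in W$, we have $\Delta_n^\circ>u_n+\theta$ in the upper case, or $\Delta_n^\circ\le u_n-\theta$ in the lower case. By Lemma 3.5 and (3.18), $\sum_mP(\mathcal E_m)=\infty$.

The event $\mathcal E_m$ depends only on the $X_i$ with $B<i\le2e^{(1+\omega)L}$. Choose $m_0$ with $(1-4\omega)(1+\omega)^{m_0}>1+\omega$, and a residue class modulo $m_0$ on which the sum diverges. Along this class, successive index sets are eventually at least $e^L$ apart. With $m$ restricted to the class and $m_1$ large,
$$P\Big(\bigcap_{m\ge m_1}\mathcal E_m^c\Big)\le\prod_{m\ge m_1}(1-P(\mathcal E_m))+\sum_{m\ge m_1}\beta(\lfloor e^L\rfloor).$$
The product is zero, and the sum tends to zero as $m_1\to\infty$. Hence infinitely many $\mathcal E_m$ occur almost surely, and so do infinitely many crossings.

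For (4.2), put $x_n=c_3\log\log n/\sqrt{\log n}$, and let $\mu_n$ be a median of $F_{l_n}$. If $b_n-x_n\ge\mu_n$, then $F_{l_n}(b_n-x_n)\ge1/2$. Otherwise Lemma 3.8(a) gives, for small $c_3$,
$$1-F_{l_n}(b_n+x_n)\ge1-F_{l_n}(\mu_n+2x_n)\ge L^{-1/2}.$$
Thus $P(\Delta_n\le b_n-x_n)+P(\Delta_n>b_n+x_n)\ge1/\log n$ for large $n$. Since $\psi(x)\ge x$, the lower series for $b_n-x_n$ or the upper series for $b_n+x_n$ diverges. ∎

**Theorem 4.3.** *Assume $C_1$–$C_3$. Let $\varphi\in C^r$ for an integer $r\ge|\gamma|$, and let $D^\gamma f\in B^s_{pq}$ with $1\le p,q<\infty$ and $d/p<s<r$. If (3.21) holds, then almost surely*
$$\sup_{x\in D}|\hat f_{n,l_n}(x)-D^\gamma f(x)|=\Big(\frac{2^{l_n(d+2|\gamma|)}}n\Big)^{1/2}\Big(A_{l_n}+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\Big),$$
*and Theorem 4.2 holds with $\Delta_n^*$ in place of $\Delta_n$. The balancing choice*
$$l_n=\Big\lfloor\frac{\log_2(n/\log n)}{2(s-d/p)+2|\gamma|+d}\Big\rfloor$$
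*satisfies $C_3$ and (3.21).*

*Proof.* The expansion follows from Lemma 3.11, the Borel–Cantelli lemma and Theorem 4.1. By Lemma 3.11, $(\Delta_n^*)_{n\in W}$ is $2\theta$-close to $(M_{l_n}(\log n))_{n\in W}$. It is also within $2\theta$ of $(\Delta_n^\circ)_{n\in W}$ outside a negligible event. So the proof of Theorem 4.2 applies with $2\theta$ in place of $\theta$. The last assertion follows by substitution and the remarks in Section 2. ∎

Theorem 4.3 concerns a fixed $f$. It makes no claim of uniformity over a Besov ball.

We finish by showing that these theorems cannot be reduced to the formulas for independent data. Let $\xi_i$ be independent and uniform on $D=(0,1)^d$, and let $T$ preserve their law. According to independent fair coin tosses, put $X_i=\xi_i$ or $X_i=T\xi_{i+1}$. This sequence is stationary and one-dependent, with uniform marginal law, and
$$\Gamma(h,h')=\mathrm{Cov}(h,h')+\tfrac14\mathrm{Cov}(h\circ T,h')+\tfrac14\mathrm{Cov}(h,h'\circ T), \tag{4.3}$$
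the covariances being taken under the uniform law. In particular $\sigma_l^2(x)\le\frac32\kappa^2$. Also $\sigma_l^2(x)\le\kappa^2$ if $h_{l,x}\cdot(h_{l,x}\circ T)=0$. Take $l_n=\lfloor(\log_2n)/(2d)\rfloor$.

**Example 4.1.** Let $d\ge2$ and $\gamma=0$, let $\varphi$ be a tensor power of a univariate scaling function, and let $T$ exchange the first two coordinates. The product $h_{l,x}\cdot(h_{l,x}\circ T)$ vanishes except for $x$ in $O(2^{l(d-1)})$ cubes near the hyperplane $x_1=x_2$. On that hyperplane $h_{l,x}\circ T=h_{l,x}$. So $\sup\sigma_l^2$ tends to $\frac32\kappa^2$ on at least $c2^{l(d-1)}$ cubes. By (3.5), (3.7) and Theorem 4.1,
$$\frac{\Delta_n^2}{2l_nd\log2}\to\kappa^2\max\Big\{1,\frac{3(d-1)}{2d}\Big\}\quad a.s.$$
For independent uniform observations the limit is $\kappa^2$. When $d\ge4$, the constant is therefore changed by the behaviour of the variance near a set of measure zero.

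**Example 4.2.** Let $d=1$, $z_0=1$, and $z_j=2^{-(j+3)!}$ for $j\ge1$. Let $T$ rotate each interval $(z_{j+1},z_j]$, viewed as a circle, by $\sqrt{z_{j+1}}$.

At level $l=(j+4)!$, every point above $2^{-l}$ is moved by at least $2^{-l/2}$. So $\sigma_l^2\le\kappa^2$ outside boundedly many cubes. At level $l=(j+4)!/4$, the interval $(z_{j+1},z_j]$ contains $2^{l(1-o(1))}$ cubes and is rotated by $2^{-2l}$. By the continuity of translation in $L^2$, $\sup\sigma_l^2$ tends to $\frac32\kappa^2$ on all but boundedly many of these cubes. Hence, for every $\varphi$ and $\gamma$ considered here,
$$\liminf_{n\to\infty}\frac{\Delta_n^2}{2l_n\log2}=\kappa^2,\qquad\limsup_{n\to\infty}\frac{\Delta_n^2}{2l_n\log2}=\frac32\kappa^2\quad a.s.$$
Thus $\Delta_n/\sqrt{\log n}$ has no limit.

Now take the Haar function and $\gamma=0$, and put $N=2^l$. Let $j$ be large and $3(j+3)!\le l\le4(j+3)!$. By (4.3), $z_jN$ cubes have variance $\frac32+O(1/N)$, the others have variance $1+O(1/N)$, and all correlations between distinct cubes are at most $\frac12+o(1)$ in absolute value. Let $u>0$ satisfy $u^2=2\log N-\log(\pi\log N)+2y$. Formula (3.13) and the normal tail asymptotics give
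$$F_l(u)=\exp\{-e^{-y}-t_le^{-2y/3}\}+o(1),\qquad t_l=\sqrt{3/2}\;z_jN^{1/3}(\pi\log N)^{-1/6},$$
provided that $t_l$ stays bounded.

Along $l=3(j+3)!$ we have $t_l\to0$, and the limit is the Gumbel law. Along $l=3(j+3)!+\lfloor\frac12\log_2((j+3)!)\rfloor$ we have $t_l\asymp1$, and a subsequence has a limit of a different type. Since $u$ is asymptotically affine in $y$, the convergence of types theorem shows that no affine normalization of $\Delta_n$ has a nondegenerate limit law. Theorems 4.1 and 4.2 nevertheless apply to this sequence.
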